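# The Price of Trees in Linear Dimensionality Reduction for Sensor Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sensor networks that reduce the dimensionality of measurements before classification are commonly organized as trees, with one Stiefel manifold matrix at each sensor. In this work, we ask how much transmission power that choice wastes. We compare trees with all point-to-point protocols that compute the same $d$-dimensional linear statistic by exchanging continuous real-valued messages on a fixed schedule. These protocols may be nonlinear, interactive and coded across samples. For arbitrary symmetric link costs, some tree is within a factor $O(1+\log d)$ of the best protocol, provided that messages from sensors to their parents may be forwarded by relays. The factor depends on neither the number of sensors nor the measurement dimension. On square grids whose side is a power of two, with squared-distance costs, relays are not needed. On the same grids the logarithm is necessary. Moreover, there are Gaussian classification problems for which a protocol is nearly error-free, while every tree remains near chance until its power is larger by a factor of order $\log d$.**

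***Index Terms*—In-network computation, linear dimensionality reduction, sensor networks, Stiefel manifold, transmission power.**

## I. INTRODUCTION

Communication is a scarce resource in wireless sensor networks. When a decision depends on the measurements only through a few linear combinations, power can be saved by forming those combinations on the way to the fusion center.

Varshney and Willsky [1] develop this idea for margin-based classification. Each sensor stacks its measurements with the messages of its children, applies a matrix with orthonormal columns, and passes the result to its parent. A link consumes power equal to its message dimension times its squared length. They compare parallel, serial and binary tree architectures, and suggest optimizing the architecture and the dimensions under a power budget. Every architecture in their framework is a tree.

This restriction is not obviously harmless. Suppose that the statistic consists of sums of measurements along two families of parallel lines. Each sum is best accumulated along its own line, but a sensor in a tree must send its contributions to both families in the same direction.

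In this paper, we determine the worst-case order of the resulting loss. The benchmark is any point-to-point protocol with a fixed schedule and continuous messages that computes the $d$-dimensional statistic exactly. With symmetric costs and relayed links, a tree needs at most $O(1+\log d)$ times the power of the protocol (Theorem 1). On a square grid whose side is a power of two, the same holds in the direct-link power model of [1] (Theorem 2). On such grids, a factor $\Omega(\log d)$ can be unavoidable, even for trees that retain only a fixed fraction of the signal (Theorem 3).

### A. Relationship to Prior Work

Linear reduction matrices for a given network are optimized in [1]–[3]. Lower bounds on communication across a cut go back to Abelson [4] and are standard in network computation [3], [5]. They are combined with metric embeddings to bound total communication in [6]. Our two preliminary lemmas are of this standard kind.

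Choosing the tree is a single-sink network design problem. Constant-factor approximations are known when the cost of a link is a concave function of the number of sources using it [7]. Here the cost is a matrix rank, which depends on which sources use the link. The closest work is that of Hayrapetyan, Swamy and Tardos [8], who give an $O(\log m)$ approximation for submodular costs on $m$ nodes.

For our comparison, tree embeddings [9], [10] give a factor $O(\log m)$ with relays, low-stretch spanning trees [11] give $O(\log m\log\log m)$ without them, and a Steiner tree gives $O(d)$. These are the best earlier bounds known to us. Theorem 1 removes the dependence on $m$ from the first and improves the last exponentially.

The proof uses region growing [12], Bartal's choice of the heaviest inner ball as a center [13], moat arguments for spanning trees [14], and greedy selection by radius [15]. Region growing alone loses a logarithm of the network size. We avoid this loss by cutting dense regions along sets of small rank, and by crossing long ranges of scales with a single spanning tree. The grid construction uses Whitney's decomposition [16].

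The lower bound is related to the stretch bound for grids in [17], which sums path lengths. In our setting, paths that overlap are paid for only once, as in the universal Steiner tree problem. Jia *et al.* [18] give a lower bound of $\Omega(\log m/\log\log m)$ for that problem in the plane, and our argument raises it to $\Omega(\log m)$. Lines are also used as test sets in [19], for traveling salesman tours.

### B. Organization of Paper

Section II formulates the comparison. Section III constructs the trees. Section IV gives the examples that prove the lower bound, along with their consequence for classification error. Section V concludes.

## II. TRANSMISSION POWER OF TREES AND PROTOCOLS

In this section, we express the power of a tree through matrix ranks and show that the same ranks constrain every protocol.

### A. Formulation

Let $V$ be a set of $m$ sensors and let $o$ be the fusion center. Sensor $i$ measures $\mathbf x_i\in\mathbb R^{D_i}$, and $\mathbf x\in\mathbb R^D$ stacks all measurements. Sending one real number between distinct nodes $u$ and $v$ costs $c_{uv}=c_{vu}>0$. In [1], $c_{uv}$ is squared Euclidean distance. Let $\rho(u,v)$ be the least total cost of a route from $u$ to $v$; this is a metric.

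The desired statistic is $\mathbf A^T\mathbf x$, where $\mathbf A$ lies on the Stiefel manifold $\mathcal V(D,d)$ of $D\times d$ matrices with orthonormal columns. For $S\subset V$, let $\mathbf A_S$ consist of the rows belonging to sensors in $S$, and put

$$f(S)=\operatorname{rank}\mathbf A_S .$$

This function is integer-valued, monotone, subadditive and at most $d$.

In a *tree network*, sensor $i$ applies the transpose of a Stiefel matrix $\mathbf A_i$ to its measurements and incoming messages. It sends the resulting $d_i\ge0$ numbers to its parent. The power is

$$\sum_{i\in V} d_i\,c_{i,\operatorname{parent}(i)}\quad\text{or}\quad\sum_{i\in V} d_i\,\rho(i,\operatorname{parent}(i)) \tag{1}$$

for *direct* or *relayed* links, respectively. Relays only forward messages. The two expressions agree if the costs obey the triangle inequality.

The fusion center receives $\mathbf B^T\mathbf x$ for an equivalent matrix $\mathbf B$ with orthonormal columns. The tree *delivers* $\mathbf A$ if the range of $\mathbf B$ contains that of $\mathbf A$. In that case, it can implement any decision rule based on $\mathbf A^T\mathbf x$. Let $S_i$ consist of $i$ and its descendants.

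*Lemma 1:* A tree network that delivers a matrix $\mathbf A$, orthonormal or not, has $d_i\ge\operatorname{rank}\mathbf A_{S_i}$ for all $i$. On any tree, equality is achievable for all $i$ simultaneously.

*Proof:* The received vector depends on the measurements in $S_i$ through a linear map of rank at most $d_i$. This gives the inequality.

For equality, let the columns of $\mathbf B_i$ be an orthonormal basis of the range of $\mathbf A_{S_i}$. Let $\mathbf E_i$ be block diagonal, with an identity block for $\mathbf x_i$ and a block $\mathbf B_j$ for each child $j$. The range of $\mathbf E_i$ contains that of $\mathbf B_i$, so $\mathbf A_i=\mathbf E_i^T\mathbf B_i$ has orthonormal columns. Inductively, sensor $i$ sends $\mathbf B_i^T\mathbf x_{S_i}$. Finally, $\mathbf A^T\mathbf x$ is the sum of $\mathbf A_{S_j}^T\mathbf x_{S_j}$ over the children $j$ of $o$. ∎

### B. Cut-Set Bound

A *protocol* processes a block of samples by a fixed finite schedule of transmissions. Each transmission carries one real number from one node to one other node. The number is a continuous function of the sender's measurements and previously received messages. Any node, including $o$, may transmit.

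The protocol *computes* $\mathbf A^T\mathbf x$ if, for all inputs, the messages received at $o$ determine this vector for every sample in the block. Its power $P$ is its total cost per sample.

Let $k_{uv}$ be the number of transmissions per sample between $u$ and $v$, in either direction. Let $k(S,S')$ be the sum of $k_{uv}$ over $u\in S$ and $v\in S'$. Write $\partial(S)=k(S,(V\cup\{o\})\setminus S)$.

*Lemma 2:* A protocol of power $P$ that computes $\mathbf A^T\mathbf x$ satisfies

$$\sum_{\{u,v\}}k_{uv}\rho(u,v)\le P,\qquad f(S)\le\partial(S)\quad\text{for all } S\subset V. \tag{2}$$

*Proof:* The first inequality holds because $\rho\le c$. For the second, set the measurements outside $S$ to zero. Restrict each sample of $\mathbf x_S$ to the range of $\mathbf A_S$, on which $\mathbf A_S^T$ is injective. The messages leaving $S$ determine everything received at $o$. They therefore form a continuous injective function of the restricted inputs. By invariance of domain, there are at least $f(S)$ such messages per sample. ∎

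## III. CONSTRUCTION OF NEARLY OPTIMAL TREES

In this section, we turn link loads satisfying (2) into a tree. We first treat arbitrary costs and then remove the relays on the grid.

*Theorem 1:* Let the link costs be symmetric and positive, and let $\mathbf A\in\mathcal V(D,d)$. If a protocol of power $P$ computes $\mathbf A^T\mathbf x$, then a tree network with relayed links delivers $\mathbf A$ with power at most

$$\left(2^{12}\lceil\log_2 d\rceil+24\right)P .$$

The constants have not been optimized. Besides (2), the proof uses only that $f$ is monotone with values in $\{0,\dots,d\}$.

### A. Partial Networks

An *instance* $(C,M)$ consists of a set $C\subset V$ of sensors and a nonempty set $M$ of *anchor* nodes disjoint from $C$. A solution gives each sensor in $C$ a parent in $C\cup M$, without cycles. Its cost is $\sum_{i\in C}f(S_i)\rho(i,\operatorname{parent}(i))$. Let $\Gamma(C,M)$ be the least cost. By Lemma 1, our goal is to bound $\Gamma(V,\{o\})$.

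For $v\in C$, let $b_C(v)$ be the total load between $v$ and nodes outside $C$, and let $b_C(S)=\sum_{v\in S}b_C(v)$. Then

$$f(S)\le\partial(S)=k(S,C\setminus S)+b_C(S),\qquad S\subset C. \tag{3}$$

We keep separate accounts of internal and boundary loads:

$$W(C)=\sum_{\{u,v\}\subset C}k_{uv}\rho(u,v),\qquad Q(C,M)=\sum_{v\in C}b_C(v)\rho(v,M).$$

Note that $W(V)+Q(V,\{o\})\le P$.

Two operations are available. First, $C$ may be partitioned and its parts solved separately with the same anchors. Second, a subset $N\subset C$ may be attached to $M$ by a forest on $N\cup M$ and added to the anchors. If that forest has length $L$, then

$$\Gamma(C,M)\le f(C)L+\Gamma(C\setminus N,M\cup N), \tag{4}$$

$$Q(C\setminus N,M\cup N)\le\sum_{v\in C}b_C(v)\rho(v,M\cup N)+W(C). \tag{5}$$

Inequality (5) holds because a newly created boundary pair, with $v\in C\setminus N$ and $u\in N$, contributes at most $k_{uv}\rho(u,v)$.

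Let $B_C(v,t)=\{u\in C:\rho(u,v)\le t\}$. We call $(C,M)$ *$\theta$-light* if, for each $v\in C$, some set $S\subset C$ satisfies

$$S\supset B_C\big(v,\rho(v,M)/5\big),\qquad k(S,C\setminus S)\le\theta,\qquad f(S)\le\theta. \tag{6}$$

Lightness is preserved when $C$ shrinks, $M$ grows or $\theta$ increases. The set $S$ need not have small diameter.

### B. Backbone Selection

Any instance can be made light by attaching a short forest.

*Lemma 3:* For every instance $(C,M)$ and $\theta>0$, there is a set $N\subset C$ such that $(C',M')=(C\setminus N,M\cup N)$ is $\theta$-light and $N$ can be attached to $M$ with length $L$ satisfying

$$\theta L\le4\left[3W(C)+Q(C,M)-Q(C',M')\right]. \tag{7}$$

*Proof:* Call a subset of $C$ *heavy* if every superset $S\subset C$ has $\partial(S)>\theta$. Let $t(v)$ be the least $t\ge0$ for which $B_C(v,t)$ is heavy, with $t(v)=\infty$ if there is none.

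Scan the sensors in increasing order of $t(v)$. Add $v$ to $N$ if its distance from $M$ and from all sensors already added exceeds $4t(v)$. Each $v\in N$ is then farther than $4t(v)$ from every other node of $M'$. Each $v\in C'$ has $0<\rho(v,M')\le4t(v)$, so its ball of radius $\rho(v,M')/5$ is not heavy. Lightness follows from (3).

Treat $M$ as one vertex and take a minimum spanning tree on $N\cup\{M\}$. For $s>0$, form the graph on these vertices that joins pairs at distance at most $2s$. Let $g(s)$ count its components not containing $M$. Kruskal's algorithm gives $L=2\int_0^\infty g(s)\,ds$.

Call such a component *mature* if it contains a sensor with $t(v)\le s$, and let $g_*(s)$ count the mature components. A sensor $v\in N$ is isolated whenever $s\le2t(v)$. It is therefore an immature singleton for $s<t(v)$ and a mature singleton for $t(v)\le s\le2t(v)$. All immature components arise in this way, so

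$$L\le4\int_0^\infty g_*(s)\,ds. \tag{8}$$

For a mature component $J$, put $S_J=\{u\in C:\rho(u,J)\le s\}$. This set contains a heavy ball, so $\partial(S_J)>\theta$. If $u\in S_J$, every node of $M'\setminus J$ is farther than $s$ from $u$. Hence the sets $S_J$ are disjoint, and

$$\rho(u,M')=\rho(u,J)\le s<\rho(u,M).$$

If also $u'\in C\setminus S_J$, then $s<\rho(u,M')+\rho(u,u')$.

We now integrate $\sum_J\partial(S_J)$ over $s$. Each ordered internal pair $(u,u')$ is counted on a set of measure at most $\rho(u,u')$. The boundary load at $u$ is counted on a set of measure at most $\rho(u,M)-\rho(u,M')$. Thus

$$\theta\int_0^\infty g_*(s)\,ds\le2W(C)+\sum_{u\in C}b_C(u)\left[\rho(u,M)-\rho(u,M')\right].$$

Combining this with (5) and (8) proves (7). ∎

### C. Recursive Decomposition

The following estimate charges the internal load once per halving of the rank. The coefficient of the boundary load stays fixed, which prevents the losses from compounding.

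*Proposition 1:* Let $\alpha=2^{12}$. For every integer $j\ge0$:

(a) If $(C,M)$ is $2^{j-1}$-light, then $\Gamma(C,M)\le\alpha jW(C)+8Q(C,M)$.

(b) If $f(C)\le2^j$, then $\Gamma(C,M)\le(\alpha j+24)W(C)+8Q(C,M)$.

*Proof:* First, (a) implies (b) for the same $j$. Apply Lemma 3 with $\theta=2^{j-1}$. By (4) and (7),

$$\Gamma(C,M)\le8\left[3W(C)+Q(C,M)-Q(C',M')\right]+\alpha jW(C')+8Q(C',M'),$$

and $W(C')\le W(C)$.

For $j=0$, lightness forces $f(\{v\})=0$ for all $v\in C$. Attaching each sensor to an anchor costs nothing, so (a) holds.

Now assume (a) and (b) for all indices up to $j$. Put $\theta=2^j$ and let $(C,M)$ be $\theta$-light. We prove (a) for $j+1$.

*Reduction to one distance scale.* Partition $C$ according to the integer part of $\log_2\rho(v,M)+\xi$, with $\xi$ uniform on $[0,1)$. Consider sensors $u,v$ at distances $y\le y'$ from $M$. Separating them adds $k_{uv}(y+y')$ to the sum of the boundary terms, and occurs with probability $\min\{1,\log_2(y'/y)\}$. Checking the cases $y'\le2y$ and $y'>2y$ gives

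$$(y+y')\min\{1,\log_2(y'/y)\}\le5(y'-y)\le5\rho(u,v).$$

For some $\xi$, the boundary terms therefore sum to at most $Q(C,M)+5W(C)$. It suffices to prove

$$\Gamma(C,M)\le\alpha'W(C)+8Q(C,M),\qquad\alpha'=\alpha(j+1)-40, \tag{9}$$

for $\theta$-light instances in which $R\le\rho(v,M)<2R$ for some $R>0$ and all $v\in C$.

*Removal of one cluster.* We prove (9) by induction on $|C|$; the empty case is trivial. For $Z\subset C$, write

$$X=k(Z,C\setminus Z),\qquad W_Z=W(C)-W(C\setminus Z),\qquad Q_Z=\sum_{u\in Z}b_C(u)\rho(u,M).$$

We have $W(Z)\le W_Z$ and

$$Q(Z,M)\le Q_Z+2RX,\qquad Q(C\setminus Z,M)\le Q(C,M)-Q_Z+2RX.$$

Applying (9) to $C\setminus Z$, we see that it is enough to find a nonempty $Z$ with

$$\Gamma(Z,M)+16RX\le\alpha'W_Z+8Q_Z. \tag{10}$$

Put $r=R/25$ and define

$$\chi_v(t)=k\big(B_C(v,t),\,C\setminus B_C(v,t)\big),\qquad w_v(t)=\int_0^t\chi_v(s)\,ds.$$

A pair is cut by these concentric balls on a set of radii of measure at most its length. Hence $w_v(t)\le W_Z$ whenever $Z\supset B_C(v,t)$.

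*Dense case: $w_v(5r)\ge\theta r/5$ for some $v$.* Let $Z$ be the set given by (6) for $v$. It contains $B_C(v,5r)$, so $RX\le R\theta\le125W_Z$. Since $f(Z)\le2^j$, part (b) gives

$$\Gamma(Z,M)+16RX\le(\alpha j+24)W_Z+8Q_Z+32RX\le(\alpha j+4024)W_Z+8Q_Z.$$

This implies (10).

*Sparse case: $w_v(5r)<\theta r/5$ for all $v$.* Define

$$\nu=\max_{u\in C}\ \min_{r\le t\le2r}\partial\big(B_C(u,t)\big), \tag{11}$$

and let $v$ attain the maximum. If $\nu<1$, every singleton has rank zero and $\Gamma(C,M)=0$. Otherwise, set

$$i=\min\{j,\lceil\log_2\nu\rceil+1\},\qquad h=j+1-i\ge1.$$

Then $\nu>2^{i-2}$, so $2^{h+1}\nu>\theta$.

There is a radius $t\in[2r,5r]$ with

$$\chi_v(t)\le\frac hr\,w_v(t)+\frac\nu5. \tag{12}$$

If not, integrating the reverse inequality over $[2r,5r]$ would give

$$w_v(5r)\ge\frac{\nu r}{5h}\left(e^{3h}-1\right)\ge\frac{\nu r}5\,2^{h+1}>\frac{\theta r}5,$$

contrary to the assumption of this case.

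Take $Z=B_C(v,t)$ and $b=b_C(Z)$. Averaging $\partial(B_C(v,s))$ over $s\in[r,2r]$ shows that $\nu\le W_Z/r+b$. With (12), this gives

$$RX\le30hW_Z+Rb/5. \tag{13}$$

Attach $v$ to its nearest anchor, and put $Z'=Z\setminus\{v\}$ and $M'=M\cup\{v\}$. By (3)–(5),

$$\Gamma(Z,M)\le2R(X+b)+\Gamma(Z',M'),\qquad Q(Z',M')\le\frac R5(X+b)+W_Z. \tag{14}$$

Every $u\in Z'$ has $\rho(u,M')/5\le r$, so (11) shows that $(Z',M')$ is $\nu$-light. If $i=\lceil\log_2\nu\rceil+1$, part (a) applies with index $i$. Otherwise $i=j$, and part (b) applies because $Z\subset B_C(v,5r)$ has rank at most $\theta$. In either event,

$$\Gamma(Z',M')\le(\alpha i+24)W_Z+8Q(Z',M').$$

Together with (13) and (14), this yields

$$\begin{aligned}\Gamma(Z,M)+16RX&\le(\alpha i+32)W_Z+3.6\,Rb+19.6\,RX\\&\le(\alpha i+32+588h)W_Z+7.52\,Rb.\end{aligned}$$

Since $Rb\le Q_Z$ and $\alpha'=\alpha i+\alpha h-40$, inequality (10) follows. ∎

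Theorem 1 is part (b) with $C=V$, $M=\{o\}$ and $j=\lceil\log_2d\rceil$.

### D. Grid Networks Without Relays

Let the nodes be the points of $\{0,\dots,n\}^2$, one of which is the fusion center, with $c_{uv}=\|u-v\|_2^2$. Integer vectors satisfy $\|z\|_2^2\ge\|z\|_1$, so $\rho$ is the $\ell_1$ distance.

*Theorem 2:* Let $n\ge2$ be a power of two and let $\mathbf A\in\mathcal V(D,d)$. If a protocol of power $P$ computes $\mathbf A^T\mathbf x$ on this grid, then a tree network using only direct links of length one delivers $\mathbf A$ with power $O((1+\log d)P)$. The implied constant is absolute.

*Proof:* Reroute each load $k_{uv}$ along a shortest lattice path. This preserves (2), so we may assume that only unit edges carry load.

We grow the tree in stages $\theta=2^{j-1},2^{j-2},\dots,1/2$, where $j=\lceil\log_2d\rceil$. Let $M$ be the set already attached, initially $\{o\}$. At the start of stage $\theta$, each lattice component $C$ of the complement of $M$ will have $f(C)\le2\theta$. We reduce this bound to $\theta$ by adding links whose final power is $O(P)$. After the last stage, the remaining components have rank zero and can be attached at no cost.

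*Backbone.* Apply Lemma 3 to each component. Load leaving a component passes along unit edges to $M$, so $\sum_C[W(C)+Q(C,M)]\le P$. The forests thus have total length at most $12P/\theta$.

Replace their links by shortest lattice paths, and attach all new nodes on these paths by a spanning forest rooted in $M$. The eventual descendants of a new node lie in one component, so these links cost at most $24P$. Call the enlarged attached set $M_1$. For $v\notin M_1$, the lattice ball of radius $\rho(v,M_1)/5$ lies in the component of $v$ and has rank at most $\theta$.

*Tiles.* Tile $[0,n]^2$ by the maximal closed dyadic squares $T$ of side $s\ge1$ for which either $s=1$ or $\rho(T,M_1)\ge10s$. By maximality, every node of $T$ is within distance $24s$ of $M_1$. A tile with $s\ge2$ has $\ell_1$ diameter $2s$, and therefore has rank at most $\theta$.

Attach all unattached perimeter nodes by a shortest-path forest to $M_1$ in the graph formed by the tile perimeters. The remaining components are tile interiors, which meet the required rank bound.

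*Lengths of perimeter paths.* Let $T^*$ be the set of nodes within $\ell_\infty$ distance $s$ of $T$. The preceding distance bounds show that every tile meeting $T^*$ has side between $s/3$ and $3s$. Hence $T$ touches $O(1)$ tiles, and each node lies in $O(1)$ sets $T^*$.

A shortest lattice path from a node of $T$ to $M_1$ meets only tiles of side at most $3s$. It meets tiles of side $s'$ only within its last $24s'$ steps, and so meets $O(1)$ tiles of each side. Their perimeters form a connected graph of total length $O(s)$. Every perimeter node of $T$ therefore has depth $O(s)$ in the new forest. Only $O(1)$ edges of the perimeter graph leave the perimeter of $T$. Thus the union of all forest paths starting there contains $O(s)$ links.

*Power of perimeter paths.* Interior nodes must eventually send through the perimeter of their tile. By subadditivity of $f$, the new perimeter links cost at most

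$$O(1)\sum_Ts(T)\,f(T\setminus M_1). \tag{15}$$

For $s\ge2$, enlarge $T$ by $0,1,\dots,s-1$ in the $\ell_\infty$ distance. The resulting node sets avoid $M_1$ and have disjoint edge boundaries inside $T^*$. By (2), $s\,f(T)$ is at most the load inside $T^*$. For $s=1$, the same bound follows from the single set $T\setminus M_1$. The sets $T^*$ have bounded overlap, so (15) is $O(P)$. There are $j+1$ stages. ∎

## IV. EXAMPLES AND LOWER BOUNDS

In this section, we show that the logarithm in Theorems 1 and 2 cannot be removed. We also show that it affects classification performance.

### A. Illustrative Example

Fix integers $K\ge2$ and $n\ge(2K+1)^4$. Use the grid of Section III-D with the fusion center at the origin. Each sensor measures $K$ numbers, indexed by $q=1,\dots,K$. For each $q$ and each residue $a$ modulo $n$, define the line

$$\ell_{q,a}=\{u\in\{1,\dots,n\}^2:\ u_2-qu_1\equiv a\pmod n\}.$$

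A line has $n$ sensors, one for each first coordinate.

The statistic has one entry for each line $\ell_{q,a}$: the sum of the $q$th measurements on that line, divided by $\sqrt n$. Different entries use different measurements, so they define a matrix $\mathbf A\in\mathcal V(D,d)$ with $d=Kn$.

A linear protocol can accumulate each sum in order of first coordinate and then send it to the origin, always along unit edges. An ordinary step costs $q+1$. There are at most $q$ wraparound steps, each costing at most $n$, and the final trip costs at most $2n$. Each line costs at most $5Kn$, so the protocol has power at most

$$P_0=5K^2n^2.$$

### B. Transmission Power of Any Tree

*Theorem 3:* In the example of Section IV-A, every tree network, with direct or relayed links, whose equivalent matrix satisfies $\|\mathbf B^T\mathbf A\|_F^2\ge2d/K$ has power at least

$$\frac{n^2\log_2n}{288K^2}\ \ge\ \frac{P_0\log_2d}{2880K^4}. \tag{16}$$

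A tree that delivers $\mathbf A$ has $\|\mathbf B^T\mathbf A\|_F^2=d$. Thus $K=2$ already matches the upper bounds.

*Proof:* We first distribute the dimension of each link among the lines. The tree delivers $\tilde{\mathbf A}=\mathbf B\mathbf B^T\mathbf A$. Let $U_i\subset\mathbb R^d$ be the row space of $\tilde{\mathbf A}_{S_i}$. Let $\tau_{i,\ell}\in[0,1]$ be the squared norm of the projection onto $U_i$ of the coordinate vector $\mathbf e_\ell$. By Lemma 1 and the nesting of these row spaces,

$$\sum_\ell\tau_{i,\ell}=\dim U_i\le d_i,\qquad\tau_{u,\ell}\le\tau_{i,\ell}\quad\text{for }u\in S_i. \tag{17}$$

For $u\in\ell$, the corresponding row of $\mathbf A$ is $\mathbf e_\ell/\sqrt n$, and that of $\tilde{\mathbf A}$ lies in $U_u$. Consequently,

$$d-\|\mathbf B^T\mathbf A\|_F^2=\|\mathbf A-\tilde{\mathbf A}\|_F^2\ge\frac1n\sum_\ell\sum_{u\in\ell}(1-\tau_{u,\ell}).$$

The hypothesis now gives

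$$\sum_\ell\sum_{u\in\ell}\tau_{u,\ell}\ge2n^2. \tag{18}$$

Draw the link from $i$ to its parent as a straight segment $I_i$. Its Euclidean length $|I_i|$ is at most its cost. By (17), the power is at least

$$\Lambda=\sum_i|I_i|\sum_\ell\tau_{i,\ell}.$$

Consider the scales $r=1,2,4,\dots$ for which $R=(2K+1)r\le\sqrt n$. There are at least $\frac14\log_2n$ of them. For $\ell=\ell_{q,a}$, define the band

$$H_{\ell,r}=\{z\in\mathbb R^2:\ r/2<\operatorname{dist}(z_2-qz_1-a,\ n\mathbb Z)<r\}.$$

For a fixed line, the bands at different scales are disjoint.

Fix a scale and a sensor $u\in\{1,\dots,n\}^2$ with $\|u\|_\infty>R$. Follow its drawn path to the origin until it first reaches a point $u+Rw$ with $\|w\|_\infty=1$. The inequality

$$|w_2-qw_1|\ge\frac1{2K+1} \tag{19}$$

fails for at most one $q$. Indeed, two failures would give $|w_1|<2/(2K+1)$ and then $|w_2|<1$.

Call a pair $(u,\ell)$ with $u\in\ell$ *good* at scale $r$ if $\|u\|_\infty>R$ and (19) holds for the slope $q$ of $\ell$. Along the followed part of the path, $z_2-qz_1$ then changes by at least $r$. This function is $(K+1)$-Lipschitz. The path therefore has length at least $r/(2K+2)$ inside

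$$H_{\ell,r}\cap\{z:\|z-u\|_\infty\le R\}.$$

At most $R^2\le n$ sensors in $\{1,\dots,n\}^2$ have $\|u\|_\infty\le R$. By (18), the good pairs at each scale have total weight

$$\sum_{(u,\ell)\text{ good}}\tau_{u,\ell}\ge2n^2-n^2-Kn\ge n^2/2. \tag{20}$$

Any point $z$ is within $\ell_\infty$ distance $R$ of at most $3R$ sensors of a given line. By (17) and disjointness of the bands, every $z\in I_i$ satisfies

$$\tau_{i,\ell}\ge\sum_r\frac{\mathbb I(z\in H_{\ell,r})}{3R}\sum_{\substack{u\in\ell\cap S_i\\ \|z-u\|_\infty\le R}}\tau_{u,\ell}.$$

Integrate over $I_i$ and sum over $i$ and $\ell$. The links with $u\in S_i$ are exactly those on the path from $u$. Using (20),

$$\Lambda\ge\sum_r\frac1{3R}\cdot\frac r{2K+2}\cdot\frac{n^2}2\ge\frac{\log_2n}4\cdot\frac{n^2}{72K^2}.$$

This is the first bound in (16). The second follows from $d\le n^2$. ∎

The bound on $\Lambda$ used only (18), the monotonicity in (17), and $0\le\tau_{i,\ell}\le1$. Take $K=2$ and let $\tau_{i,\ell}$ indicate whether $S_i$ meets $\ell$. We find that, in every spanning tree on these points, the subtree joining some line to the root has Euclidean length $\Omega(n\log n)$. That line can be joined to the root with length at most $10n$. This proves the $\Omega(\log m)$ bound for planar universal Steiner trees stated in Section I-A.

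### C. Classification Error for Different Networks

*Corollary 1:* For each $\epsilon\in(0,1/2)$, there are $K$ and $\gamma>0$ with the following property. For all sufficiently large $n$, there is a Gaussian classification problem on the grid for which a linear protocol of power at most $P_0$, computing $d=Kn$ features, achieves error at most $\epsilon$. Every tree network with power below $\gamma P_0\log_2d$ has error at least $1/2-\epsilon$, whatever its matrices and decision rule.

*Proof:* Put $\sigma^2=32/\epsilon$, $K=\lceil2/\epsilon^3\rceil$ and $\gamma=1/(2880K^4)$. Take $n\ge(2K+1)^4$ large enough that $s=\sigma/\sqrt d\le1$. With equal priors, let the two class-conditional distributions be

$$\mathcal N(\mathbf 0,\mathbf I)\quad\text{and}\quad\mathcal N(\mathbf 0,\mathbf I+s\mathbf A\mathbf A^T).$$

The statistic $\|\mathbf A^T\mathbf x\|_2^2$ has mean $d$ or $(1+s)d$, and variance at most $8d$. By Chebyshev's inequality, thresholding at the midpoint has error at most $32/\sigma^2=\epsilon$.

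For a tree below the stated power, let $\lambda_j\in[0,1]$ be the squared singular values of $\mathbf B^T\mathbf A$. Theorem 3 gives $\sum_j\lambda_j<2d/K$. The Kullback–Leibler divergence of the second received distribution from the first is

$$\frac12\sum_j\left[s\lambda_j-\ln(1+s\lambda_j)\right]\le\frac{s^2}4\sum_j\lambda_j\le\frac{\sigma^2}{2K}.$$

By Pinsker's inequality, the Bayes error at the fusion center is at least $1/2-\sigma/(4\sqrt K)\ge1/2-\epsilon$. ∎

## V. CONCLUSION

In this paper, we have compared tree-structured linear dimensionality reduction with general point-to-point protocols that have fixed schedules and continuous messages. The worst-case ratio of transmission powers is $\Theta(1+\log d)$ for symmetric costs with relayed links. It has the same order for direct links on square grids whose side is a power of two. In these settings, a small reduced dimension is itself a guarantee that some tree is efficient, however large the network.

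We have not proved the upper bound for direct links on arbitrary deployments, including the random deployment of [1], and we have not considered protocols that exploit wireless broadcast. Our construction also uses the link loads of the protocol being compared. Finding an equally good tree efficiently from $\mathbf A$ and the link costs alone is a direction for further research.
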